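# The Privacy Loss of Noisy Gradient Descent Is Hard to Certify and to Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the loss function, both datasets and every hyper-parameter, can one compute how much the last iterate of noisy gradient descent leaks? If every efficient audit of the released model fails, is the leakage small? We show that, under the learning with errors assumption, both answers are negative even for smooth and strongly convex losses. We construct two computationally indistinguishable families of explicit loss functions. On the first, the Rényi privacy loss is negligible. On the second, it is arbitrarily close to the worst-case value. The designer of a loss in the second family can extract this leakage in polynomial time with a trapdoor, while an efficient attacker without the trapdoor has negligible advantage. At step-size $1/\beta$, a constant condition number and a constant number of iterations suffice. At smaller step-sizes, a condition number $O(\log^2 d)$ suffices.

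## 1 Introduction

Noisy gradient descent (noisy GD) leaks less about its training data when its internal state is hidden [1]. For smooth and strongly convex losses, Chourasia, Ye and Shokri [2] proved a Rényi privacy bound that converges as training proceeds. Later work extended the analysis [3, 4], and Bok, Su and Altschuler [5] found the exact worst case. With $\mu$ denoting the normalized sensitivity defined in Section 2, the bound of [2] tends to $\alpha\mu^2$, and the worst case is about $\alpha\mu^2/2$.

These results are tight because of a quadratic loss. A particular training problem can leak far less, so any further improvement has to depend on the instance. Chourasia et al. point to the difficulty twice. They replace an intractable term of their analysis by a worst-case estimate, and they compute the true privacy loss only when gradients are linear. Privacy audits [6, 7] approach the same quantity from below, by running attacks. The question we study is whether any efficient method, of either kind, can be relied on to approach the true value.

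We prove that none can. **(Simplified theorem)** Fix $\alpha>1$, $\mu>0$ and $\zeta\in(0,1)$, and assume that learning with errors (LWE) is hard. There are two computationally indistinguishable distributions over explicit smooth and strongly convex losses, with condition number independent of the dimension, such that the Rényi privacy loss of noisy GD is negligible under the first and at least $(1-\zeta)\alpha\mu^2/2$ under the second.

It follows that every efficient and sound **privacy accountant** reports essentially the worst-case bound on some instances that leak almost nothing. Every efficient **white-box audit** finds nothing on some instances that leak essentially as much as possible. The latter instances carry a **trapdoor** whose holder can run a nearly optimal membership test efficiently.

Hardness is known for verifying the privacy of arbitrary programs [8], but noisy GD on a well-conditioned loss is a very restricted program. Each step is a contraction with a symmetric Jacobian, so no signal can be amplified. Every coordinate receives noise at every step, and in our main setting the number of steps is constant. Our construction lets training perform only one round of noisy local measurements on random phases. A rotational symmetry of the loss determines what these measurements hide, and all the error correction is left to the observer.

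In practice, this means that a failed audit does not justify reducing the noise when the objective comes from an untrusted source, even if that objective is strongly convex.

## 2 Preliminaries on differential privacy and learning with errors

Datasets $D,D'\in\mathcal X^n$ are *neighboring* if they differ in one record. An algorithm $\mathcal A$ is $(\alpha,\varepsilon)$-Rényi differentially private (RDP) [9] if $R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\varepsilon$ for all neighbors, where
$$R_\alpha(P\|P')=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dP'}\Big)^\alpha dP'.$$

Let $\ell(\theta;\mathbf x)$ be $\lambda$-strongly convex and $\beta$-smooth on a closed convex set $\mathcal C\subseteq\mathbb R^d$. Its *gradient sensitivity* $S_g$ is the supremum of $\|\nabla\ell(\theta;\mathbf x)-\nabla\ell(\theta;\mathbf x')\|$. Write $\mathcal L_D=\frac1n\sum_{\mathbf x\in D}\ell(\cdot\,;\mathbf x)$.

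> **Algorithm 1: Noisy GD [2].** Draw $\theta_0\sim\Pi_{\mathcal C}(\mathcal N(0,\frac{2\sigma^2}{\lambda}I_d))$. For $k=0,\dots,K-1$, set
> $$\theta_{k+1}=\Pi_{\mathcal C}\big(\theta_k-\eta\nabla\mathcal L_D(\theta_k)+\sqrt{2\eta}\,\sigma Z_k\big),\qquad Z_k\sim\mathcal N(0,I_d).$$
> Output $\mathcal A(D)=\theta_K$.

Define
$$\kappa=\frac\beta\lambda,\qquad \mu=\frac{S_g}{\sigma n\sqrt\lambda}.$$
For $\eta<1/\beta$, Corollary 1 of [2] gives
$$R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\alpha\mu^2\big(1-e^{-\lambda\eta K/2}\big).\tag{1}$$
Rényi divergence is jointly lower semicontinuous under weak convergence [10], so (1) also holds at $\eta=1/\beta$.

The sharp analysis in [5] shows that the two outputs are no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, whose divergence is $\alpha\mu^2/2$. That paper writes out the unconstrained case and notes that the constrained case is similar. We use it only as a benchmark.

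Let $m$ be a security parameter. A quantity is *negligible* if it is $m^{-\omega(1)}$, and *efficient* means randomized time $\mathrm{poly}(m)$. Efficient algorithms read real numbers to polynomially many bits. Set
$$q=2^{\lceil(\log_2m)^2\rceil},\qquad r=2(m+1)\log_2q+2m.$$

**Assumption (LWE [11]).** Let $A\in\mathbb Z_q^{r\times m}$ and $s\in\mathbb Z_q^m$ be uniform, and let $e$ have independent rounded $\mathcal N(0,m)$ entries. No efficient algorithm distinguishes $(A,As+e)$ from uniform with non-negligible advantage.

This standard assumption is supported by reductions from worst-case lattice problems with quasi-polynomial approximation factors [11, 12].

Index the coordinates of $\mathbb Z_q^{m+1}$ by $0,\dots,m$. Let $G$ be the matrix whose rows are $2^l$ times the $i$-th unit vector, for $0\le i\le m$ and $0\le l<\log_2q$.

**Definition 2.1 (Sealed and open matrices).** A matrix $H\in\mathbb Z_q^{r\times(m+1)}$ is *sealed* if $H\mathbf s\equiv e \pmod q$ for some $\mathbf s$ with $\mathbf s_0=1$ and some $e$ with $\|e\|_\infty\le m$. It is *open*, with *trapdoor* $T$, if $T$ is a $0/1$ matrix with $TH\equiv G\pmod q$.

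**Lemma 1 (Two indistinguishable modes [11, 12]).** There are efficiently samplable distributions $\mathcal H_{\rm sealed}$ on sealed matrices and $\mathcal H_{\rm open}$ on open matrices, the latter sampled together with a trapdoor. Under LWE, the two distributions of $H$ are computationally indistinguishable.

Such pairs of modes are a standard device in cryptography [13]. Our task is to realize them with Algorithm 1.

## 3 Construction of a hard loss for noisy gradient descent

Fix $\alpha>1$, $\mu>0$ and $\zeta\in(0,1)$. Let $\kappa_0\ge64$ be a constant, chosen large enough in terms of these three.

**Definition 3.1 (Admissible parameters).** Parameters $\lambda,\beta,\eta,\sigma,S_g,n,K$, efficiently computable from $m$, are *admissible* if the following hold.

1. $S_g/(\sigma n\sqrt\lambda)=\mu$, $\ \eta\le1/\beta$, and $n,K\le\mathrm{poly}(m)$.
2. $\kappa\ge\kappa_0$ and $\lambda\eta K\ge\kappa_0$.
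3. $(1-\eta\beta)^{\kappa^{2/3}/(\eta\beta)}$ is negligible.

Condition 3 holds when $\eta\beta\ge1-2^{-m}$. In particular, at $\eta=1/\beta$ all the parameters can be constants, and only the dimension grows. Condition 3 also holds at any step-size once $\kappa\ge\log^2m$. This includes the step-size $\lambda/(2\beta^2)$ used for utility in [2].

Rescaling $\theta$ by $\sigma/\sqrt\beta$ and $\ell$ by $\sigma^2$ preserves $\mu,\kappa,\eta\beta$ and $\eta\lambda$. We therefore assume from now on that $\beta=\sigma=1$, so $\lambda=1/\kappa$ and $\eta\le1$. Conditions 1 and 2 imply that $\kappa$, $1/\eta$ and $S_g$ are at most $\mathrm{poly}(m)$.

The data universe is $\mathcal X=\{0,1\}$, and $D_b$ denotes a dataset with $b$ ones. We identify $\mathbb C$ with $\mathbb R^2$ and put $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. The letters $c,C$ denote absolute constants.

### 3.1 Local checks for a matrix

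We first express $H$ through constraints that are local and tolerate constant noise. A *phase assignment* on a set $V$ is a vector $g=(g_v)_{v\in V}$ of unit complex numbers. A *check* $\chi_j(g)$ is a product of at most three factors, each of the form $g_v$ or $\bar g_v$.

**Lemma 2 (Robust local checks).** From $H$ and $t\in\{1,\dots,q\}$, one can efficiently compute a finite group $\mathcal G$, variables $V=\mathcal P\times\mathcal G$, checks indexed by $J=\mathcal B\times\mathcal G$, and an element $P_*\in\mathcal P$, with the following properties. Call each set $\{B\}\times\mathcal G\subset J$ a *bundle*.

(a) Each variable occurs in at most 11 factors, and $m|\mathcal B|\le|\mathcal G|\le\mathrm{poly}(m)$. The system is invariant under left translation of the $\mathcal G$-coordinate.

(b) If $H$ is sealed, some assignment $g$ satisfies $|\chi_j(g)-1|\le8\pi rm/q$ for all $j\in J$, and $g_{P_*,\gamma}=e^{2\pi it/q}$ for all $\gamma\in\mathcal G$.

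(c) Suppose $H$ has trapdoor $T$, and fix $0<\epsilon\le c$. Let $g$ be any assignment. Let $(o_j)$ be unit complex numbers such that $|o_j-\chi_j(g)|^2$ has average at most $\epsilon^2$ on every bundle. From $T$ and $(o_j)$, one can efficiently compute unit complex numbers $\hat g_\gamma$ with
$$\frac1{|\mathcal G|}\sum_\gamma|\hat g_\gamma-g_{P_*,\gamma}|^2\le C(\epsilon+1/m)^2.$$

Let $v_*=(P_*,\mathrm{id})$. The phase $g_{v_*}$ will serve as a one-time pad. For a sealed matrix, the pad can be rotated while all the checks barely move. For an open matrix, noisy checks reveal it.

The proof adapts three known tools: repeated doubling as in Kitaev's phase estimation [14], replacement of variables by expanders [15], and spectral synchronization [16].

### 3.2 Measuring the checks with gradient steps

For now, we allow a different potential at each step. The state $u=(w,z,y)$ consists of:

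- a number $w\in\mathbb R$, which accumulates the data;
- a block $z_v\in\mathbb C^{12}$ of twelve *slots* for each $v\in V$;
- a register $y_j\in\mathbb C$ for each $j\in J\cup\{*\}$.

Give each factor of each check its own slot in the block of its variable. Let $z_*$ be an unused slot of $v_*$. Put
$$K_2=\lceil1/\eta\rceil,\qquad K_3=\lceil\kappa^{2/3}/\eta\rceil,\qquad K_1=K-K_2-K_3,$$
$$\nu=\tfrac14\kappa_0^{-1/48},\qquad \rho=(1-\eta\lambda)^{K_1},\qquad\mu'=(1-\rho)\mu.$$
Then $\lambda\eta K_1\ge\kappa_0-1$. We apply Lemma 2 with a value $t$ satisfying
$$|e^{2\pi it/q}-e^{i\nu\mu'}|\le2\pi/q.\tag{2}$$

**Phase 1: accumulate ($K_1$ steps).** Let $\mathsf P$ project $\mathbb C^{12}$ onto the constant vectors. The potential is
$$\frac\lambda2w^2-\mathbf xS_gw+\frac12\sum_v\big(\lambda\|\mathsf Pz_v\|^2+\|z_v-\mathsf Pz_v\|^2\big)+\frac12\|y\|^2.$$
The coordinate $w$ follows the worst-case quadratic. Meanwhile, the slots of each block become nearly equal to one large random number.

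**Phase 2: measure ($K_2$ steps).** Let $\psi(z)=z/\sqrt{1+|z|^2}$. For $j\in J$, obtain $\Psi_j$ from $\chi_j$ by replacing each occurrence of $g_v$ with $\psi(\text{its slot}/\sqrt\kappa)$. At step $k=0,\dots,K_2-1$ of this phase, put
$$\Psi_*=\psi(z_*/\sqrt\kappa)\,e^{i\nu_kw/\sqrt\kappa},\qquad\nu_k=\nu(1-\eta/2)^{-k}\le1.$$
The potential is
$$\frac14\|u\|^2-c_0\kappa\sum_{j\in J\cup\{*\}}\operatorname{Re}\Big(\overline{\psi(y_j/\sqrt\kappa)}\;\Psi_j\Big).\tag{3}$$
The summands use disjoint coordinates, and $\psi$ and its first two derivatives are bounded. We fix an absolute constant $0<c_0\le1/2$ small enough that the Hessian of (3) lies between $I/4$ and $3I/4$.

**Phase 3: erase ($K_3$ steps).** The potential is $\frac12(w^2+\|z\|^2)+\frac\lambda2\|y\|^2$.

Call these potentials $F_0(u;\mathbf x),\dots,F_{K-1}(u;\mathbf x)$. Their Hessians all lie between $\lambda I$ and $I$. The *scheduled process* starts from $\mathcal N(0,2\kappa I)$ and runs unprojected noisy GD, using $F_k$ at step $k$.

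At the end of Phase 1, let $W=w/\sqrt\kappa$, let $\sqrt\kappa\,\xi_v$ be the average of the slots of $z_v$, and put $g_v=\operatorname{sgn}\xi_v$. Solving the linear recursion for $w$ on $D_b$ gives
$$W\sim\mathcal N(b\mu',\,\varsigma^2),\qquad\varsigma^2=2\rho^2+\frac{1-\rho^2}{1-\eta\lambda/2}\in[1,2].\tag{4}$$
At the end of Phase 3, let $o_j=\operatorname{sgn}y_j$.

**Lemma 3 (Accuracy of the measurements).** On every dataset, and for every $j\in J$,
$$\mathbb E|o_j-\chi_j(g)|^2\le C\kappa^{-1/12},\qquad\mathbb E|o_*-g_{v_*}e^{i\nu W}|^2\le C\kappa^{-1/12}.$$

The final state thus contains noisy values of all the checks, together with $W$ masked by the pad. The error does not depend on the number of checks. This is why $\kappa$ need not grow with the dimension.

### 3.3 From a schedule to a single loss

We remove the schedule with one extra coordinate, which acts as a clock. Storing control information in the parameters is familiar from non-convex simulations of computation by gradient descent [17]. Here it must be done without changing $\lambda$, $\beta$ or $S_g$.

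**Lemma 4 (A single convex loss).** From $H$, one can efficiently compute a compact convex set $\mathcal C\subset\mathbb R^d$, where $m\le d\le\mathrm{poly}(m)$, and an explicit formula for a loss $\ell_H(\theta;\mathbf x)$, where $\theta=(\tau,u)$. The loss is $\lambda$-strongly convex and $1$-smooth on $\mathcal C$, with gradient sensitivity $S_g$.

On every dataset, the output of Algorithm 1 is within negligible total variation distance of the following pair: a data-independent Gaussian $\tau$, and an independent copy of the final state of the scheduled process.

## 4 Privacy analysis: upper and lower bounds on the privacy loss

Both results of this section are unconditional. They concern Algorithm 1 on $\ell_H$, with admissible parameters and sufficiently large $m$.

**Theorem 1 (Upper bound for sealed matrices).** There is a negligible function $\delta(m)$ such that, for every sealed $H$ and all neighboring $D,D'$,
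$$\mathrm{TV}(\mathcal A(D),\mathcal A(D'))\le\delta(m),\qquad R_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\delta(m).$$

Changing one record rotates $y_*$ by the angle $\nu\mu'$. The training process also has a large group of symmetries, like the gauge symmetries of a spin glass [18]. By Lemma 2(b), one of them produces almost the same rotation of $y_*$ and almost fixes the other registers. Its effect on the slots is large, but Phase 3 erases them.

**Theorem 2 (Lower bound for open matrices).** Let $H$ be open, with trapdoor $T$. There is a statistic $\hat W$, efficiently computable from $H$, $T$ and $\theta_K$, whose distribution function on $D_b$ is uniformly within $\zeta$ of that of $\mathcal N(b\mu,1)$, for $b=0,1$. Moreover,
$$R_\alpha(\mathcal A(D_1)\|\mathcal A(D_0))\ge(1-\zeta)\frac{\alpha\mu^2}2=(1-\zeta)\frac{\alpha S_g^2}{2\lambda\sigma^2n^2}.$$

Thresholding $\hat W$ therefore attains the entire Gaussian benchmark curve of [5], up to $\zeta$ in each error probability.

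## 5 Hardness analysis for privacy accounting and auditing

An *instance* consists of a formula for the loss, the set $\mathcal C$, all the parameters, and two neighboring datasets. It is promised to satisfy the assumptions of Section 2.

An *accountant* maps an instance to a number $\hat\varepsilon$. It is *$p$-sound* if, on every instance, $\hat\varepsilon$ is at least the Rényi privacy loss with probability at least $p$.

An *attacker* receives an instance and polynomially many independent models, all trained on the same one of the two datasets. It outputs a bit. Its *advantage* is the absolute difference between its acceptance probabilities on the two datasets.

**Theorem 3 (Hardness of accounting and auditing).** Assume LWE, fix admissible parameters, and consider the instance with loss $\ell_H$ and datasets $D_1,D_0$.

1. For $H\sim\mathcal H_{\rm sealed}$, Algorithm 1 is $(\alpha,\delta(m))$-RDP. Yet every efficient $p$-sound accountant outputs $\hat\varepsilon\ge(1-\zeta)\alpha\mu^2/2$ with probability at least $p$ minus a negligible amount.
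2. For $H\sim\mathcal H_{\rm open}$, the privacy loss is at least $(1-\zeta)\alpha\mu^2/2$, and whoever sampled $H$ can compute the statistic of Theorem 2. Yet every efficient attacker has negligible expected advantage.

So no efficient sound analysis can guarantee an improvement on (1) beyond the factor of two already obtained in [5], even on instances whose true privacy loss is negligible. Table 1 compares this with earlier limits on privacy analysis.

**Table 1: Comparison with prior lower bounds.**

| | Mechanism | Conclusion |
|---|---|---|
| Chourasia et al. [2], Bok et al. [5] | Noisy GD, strongly convex loss | The worst case is attained by quadratics, whose privacy loss is explicit |
| Annamalai [19] | DP-SGD, non-convex loss | The composition bound is attained by the last iterate |
| Gilbert and McMillan [20] | Arbitrary black box | Testing privacy needs many samples |
| Murtagh and Vadhan [21] | Composition | The optimal bound is #P-hard to compute, but efficiently approximable |
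| Gaboardi et al. [8] | Arbitrary loop-free program | The privacy level is hard to approximate |
| This paper | Noisy GD, strongly convex loss, given datasets | Negligible and worst-case privacy loss are indistinguishable |

**Relation to backdoors.** Part 2 is closest in spirit to the undetectable backdoors of Goldwasser et al. [22], which alter predictions, and the privacy backdoors of Feng and Tramèr [23], which are planted in neural networks. Here the backdoor concerns privacy, is undetectable from the full description of the objective, and is planted in a strongly convex loss.

**Why the hardness takes this form.** For a given pair of datasets, separating negligible from constant total variation distance is a case of the Statistical Difference problem [24]. NP-hardness would therefore collapse the polynomial hierarchy, which is why we use an assumption such as LWE.

The example also relies on the training dynamics. For an exact Gibbs sample, the log-likelihood ratio is $(\mathcal L_{D'}-\mathcal L_D)/\sigma^2$ up to a constant, so thresholding the loss difference is an optimal attack (compare [25]). Theorem 3 shows that this can fail completely before equilibrium.

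## 6 Conclusions

Smoothness and strong convexity give a simple formula for the worst-case privacy loss of noisy GD. Under LWE, they do not make the privacy loss of a given instance efficiently accessible, from above or from below.

**Future Work.** Our loss is engineered for a chosen horizon $K$, and we have not optimized the large constant $\kappa_0$. Its Lipschitz constant, which does not enter (1), is much larger than $S_g$: the clock travels a distance of up to $\mathrm{poly}(m)e^{4\lambda\eta K}$. We do not know whether hardness persists for the stationary law of the discrete chain, for condition numbers near one, or for a constant condition number at small step-sizes. It would also be useful to identify natural classes of non-quadratic losses that admit accurate, efficient accountants.

# Appendix

## A Proofs for Section 2: Preliminaries

**Proof of Lemma 1.** For $\mathcal H_{\rm sealed}$, take $H=(As+e\mid A)$, replacing $e$ by $0$ in the negligibly likely event that $\|e\|_\infty>m$. The vector $\mathbf s=(1,-s)$ shows that $H$ is sealed. By LWE, $H$ is computationally indistinguishable from uniform.

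For $\mathcal H_{\rm open}$, let $r_2=(m+1)\log_2q$ and $r_1=r_2+2m$. Draw uniform $H_1\in\mathbb Z_q^{r_1\times(m+1)}$ and $T_1\in\{0,1\}^{r_2\times r_1}$. Let $H$ be $H_1$ stacked above $G-T_1H_1$. Then $T=(T_1\mid I)$ is a trapdoor.

Two distinct binary vectors differ by $\pm1$ in some coordinate, so $x\mapsto x^\top H_1$ is a universal hash family on $\{0,1\}^{r_1}$. By the leftover hash lemma [26], each row of $T_1H_1$ is within total variation distance $\sqrt{q^{m+1}2^{-r_1}}=2^{-m}$ of uniform, on average over $H_1$. The rows are independent given $H_1$. Hence $H$ is within $r_22^{-m}$ of uniform. ∎

## B Proofs for Section 3: Construction of a hard loss

### B.1 Proofs for Section 3.1: Local checks for a matrix

Let $\mathbb T=\mathbb R/\mathbb Z$ with its usual distance. We use two facts about doubling on $\mathbb T$.

**(F1)** If $x_{l+1}$ is within $\epsilon$ of $2x_l$ for $0\le l<L$, there is an $x$ such that $x_l$ is within $\epsilon$ of $2^lx$ for all $l\le L$.

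To see this, put $x'_L=x_L$ and work downwards. If $x'_{l+1}$ is within $\epsilon$ of $x_{l+1}$, it is within $2\epsilon$ of $2x_l$. So one of its two halves, which we call $x'_l$, is within $\epsilon$ of $x_l$. Take $x=x'_0$.

**(F2)** Given numbers $x_l$ within $1/8$ of $2^lx$ for $0\le l\le L$, one can efficiently compute $x$ to within $2^{-L}/8$.

Again put $x'_L=x_L$. If $x'_{l+1}$ is within $e\le1/8$ of $2^{l+1}x$, one of its halves is within $e/2$ of $2^lx$. That half is within $3/16<1/4$ of $x_l$, so it is the half nearer to $x_l$. Take it as $x'_l$, and output $x'_0$.

**Proof of Lemma 2.**

*An addition program.* Represent the entries of $H$ in $\{1,\dots,q\}$. Consider straight-line programs with input wires $a_0,\dots,a_m$, in which every other wire is a copy of an earlier wire or the sum of two earlier wires. Double-and-add gives such a program, with $N_0\le\mathrm{poly}(m)$ wires, that computes on distinct wires:

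- the *modulus outputs* $qa_i$, for $0\le i\le m$;
- the *row outputs* $\sum_iH_{ji}a_i$, for $1\le j\le r$;
- the *key output* $ta_0$.

By inserting copies, we ensure that each wire is an operand at most twice, counting multiplicity. Write $\Lambda_a$ for the linear form computed by wire $a$.

*Relations.* Let $L_0=\lceil\log_22r\rceil$ and $L=N_0+\lceil\log_2(16r(m+2))\rceil$. Let $\mathcal P$ consist of the pairs $(a,l)$, where $a$ is a wire and $0\le l\le L$. Let $P_*$ be the key output at level $0$. The *relations* are the following forms in $\varphi\in\mathbb T^{\mathcal P}$.

- Doubling: $\varphi_{a,l+1}-\varphi_{a,l}-\varphi_{a,l}$, for every wire and $l<L$.
- Gates: $\varphi_{a,l}-\varphi_{a',l}-\varphi_{a'',l}$ for a sum $a=a'+a''$, and $\varphi_{a,l}-\varphi_{a',l}$ for a copy, for $l\le L$.
- Outputs: $\varphi_{a,l}$, for modulus outputs with $l\le L$ and for row outputs with $l\le L_0$.

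Each variable occurs at most three times in doubling relations, three times in gates, and once as an output.

*Checks.* Let $\mathcal G=SL_2(\mathbb F_p)$, and let $h_1,h_2$ be its two elementary generators. For $f:\mathcal G\to\mathbb C$, write $\|f\|_{\mathcal G}$ for the root mean square. By Selberg's theorem these Cayley graphs are expanders [27, Section 4.4]. That is, for all primes $p$,
$$\|f-\operatorname{mean}f\|_{\mathcal G}^2\le C\sum_{i=1,2}\|f-f(\cdot\,h_i)\|_{\mathcal G}^2.\tag{5}$$

Each relation gives one bundle. Its check at $\gamma$ is the relation written multiplicatively, with $g_{P,\gamma}$ in place of $e^{2\pi i\varphi_P}$. Each pair $(P,i)$ gives a further bundle, with checks $g_{P,\gamma}\bar g_{P,\gamma h_i}$. These add four occurrences of each variable. Take the least prime $p$ with $|\mathcal G|\ge m|\mathcal B|$. This proves (a).

*Proof of (b).* Run the program on the inputs $\mathbf s/q\in\mathbb T^{m+1}$. Let $\varphi_{a,l}$ be $2^l$ times the value of wire $a$, and put $g_{P,\gamma}=e^{2\pi i\varphi_P}$. All checks equal $1$ except those for row outputs. For these, the relation equals $2^le_j/q$, where $2^l\le4r$ and $|e_j|\le m$. The key output equals $t/q$.

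*Proof of (c).* The decoder has three steps.

**Step 1: synchronize each cluster.** Fix $P$ and write $g=g_{P,\cdot}$. Let $o_i(\gamma)$ be the observation of $g(\gamma)\bar g(\gamma h_i)$. Define the Hermitian form
$$\mathcal E(f)=\sum_{i=1,2}\|f-o_if(\cdot\,h_i)\|_{\mathcal G}^2.$$
Since $\mathcal E(g)\le2\epsilon^2$, an eigenvector computation finds $f$ with $\|f\|_{\mathcal G}=1$ and $\mathcal E(f)\le3\epsilon^2$. Pointwise,
$$\big||f(\gamma)|-|f(\gamma h_i)|\big|\le|f(\gamma)-o_i(\gamma)f(\gamma h_i)|.$$
Applying (5) to $|f|$ therefore gives $\||f|-1\|_{\mathcal G}=O(\epsilon)$. So $f_P=\operatorname{sgn}f$ is within $O(\epsilon)$ of $f$, and $\mathcal E(f_P)=O(\epsilon^2)$. Next,
$$|(g\bar f_P)(\gamma)-(g\bar f_P)(\gamma h_i)|\le|g(\gamma)\bar g(\gamma h_i)-o_i(\gamma)|+|o_i(\gamma)-f_P(\gamma)\bar f_P(\gamma h_i)|.$$
By (5), $g\bar f_P$ is within $O(\epsilon)$ of its mean, which consequently has modulus $1-O(\epsilon)$. Hence there is an unknown $\varphi_P\in\mathbb T$ with
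$$\|g_{P,\cdot}-e^{2\pi i\varphi_P}f_P\|_{\mathcal G}=O(\epsilon).\tag{6}$$

**Step 2: estimate the relations.** In the bundle of a relation, divide each observation by the same check evaluated at $(f_P)_P$, and average. By (6), the argument of this average estimates the value of the relation at $\varphi$ to within $\epsilon'=O(\epsilon)$. We choose the constant $c$ in (c) so that $\epsilon'\le1/32$.

**Step 3: solve the relations.** Define $\varphi^0$ by setting $\varphi^0_{a,0}=0$ and requiring its doubling relations to equal their estimates. Subtract $\varphi^0$ from $\varphi$, and adjust all the estimates accordingly. Since $\varphi^0$ is known, it suffices to recover the new $\varphi_{P_*}$.

Every doubling relation of $\varphi$ is now within $\epsilon'$ of zero. By (F1), each wire has a value $x_a$ with $\varphi_{a,l}$ within $\epsilon'$ of $2^lx_a$. The estimate of a gate or output relation at level $l$ is then within $4\epsilon'\le1/8$ of $2^l$ times the same signed sum of the $x_a$. By (F2), we can compute:

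- every gate residual, $x_a-x_{a'}-x_{a''}$ or $x_a-x_{a'}$, to within $2^{-L}$;
- $x_a$ for every modulus output, to within $2^{-L}$;
- $x_a$ for every row output, to within $1/(16r)$.

Let $x\in\mathbb T^{m+1}$ collect the values of the input wires, and put $\Delta=2^{N_0-L}\le1/(16r(m+2))$. Propagate the estimated residuals through the program. Each gate at most doubles the error and adds $2^{-L}$. We therefore know $x_a-\Lambda_a(x)$ to within $\Delta-2^{-L}$ for every wire.

The modulus outputs now give each $qx_i$ to within $\Delta$. Thus we know a vector $x^0$ such that $x$ is within $\Delta/q$ of $x^0+\mathbf k/q$ in each coordinate, for some unknown $\mathbf k\in\mathbb Z_q^{m+1}$. The row outputs then give $H\mathbf k/q$ with coordinatewise error at most
$$\frac1{16r}+\Delta+(m+1)\Delta\le\frac1{8r}.$$
Multiplying by $T$ gives $G\mathbf k/q$ to within $1/8$. By (F2), this determines each $\mathbf k_i/q$ to within $1/(4q)$, and so determines $\mathbf k$ exactly.

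We now know $x$ to within $\Delta/q$. Hence we know the value of the key wire to within $2\Delta$, and $\varphi_{P_*}$ to within $\epsilon'+1/m$. Substituting this estimate into (6) gives $\hat g$. ∎

### B.2 Proofs for Section 3.2: Measuring the checks with gradient steps

**Proof of Lemma 3.** Phase 1 is linear. At its end, the $\xi_v$ are independent rotation-invariant complex Gaussians, with variance $\varsigma^2/12$ in each real coordinate. Hence $\Pr(|\xi_v|<s)\le6s^2$. Each mode of curvature $1$ is centered, with variance at most $2\kappa e^{-2\eta K_1}+2\le3$, since $\eta K_1\ge\kappa$.

During Phase 2, the coordinates of one summand of (3) evolve on their own. There are at most 8 real coordinates. Compare them with a *noiseless* run started from $y_j=0$, from $\sqrt\kappa\,\xi_v$ in each slot, and, when $j=*$, from the same $w$. The initial mean squared distance is at most $24$. Each gradient step is $1$-Lipschitz, and the noise is centered and independent of the past. The final mean squared distance is therefore at most $24+16\eta K_2\le56$.

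We now solve the noiseless run. Rotating a slot, together with the matching rotation of $y_j$, preserves the potential. For $j=*$, shifting $w$ at step $k$ by $(1-\eta/2)^k\sqrt\kappa\,a$ and multiplying $y_*$ by $e^{i\nu a}$ also maps trajectories to trajectories. So we may assume that the slots start real and nonnegative, and that $w=0$.

The potential is invariant under conjugation combined with $w\mapsto-w$. Hence the run stays real and $w$ stays zero. In units of $\sqrt\kappa$, its updates are
$$z_i\leftarrow(1-\tfrac\eta2)z_i+\eta c_0\,\psi(y)\psi'(z_i)\prod_{i'\ne i}\psi(z_{i'}),\qquad y\leftarrow(1-\tfrac\eta2)y+\eta c_0\,\psi'(y)\prod_i\psi(z_i).$$
All terms are nonnegative, and $y\le2c_0\le1$, so $\psi'(y)\ge2^{-3/2}$. Also $1\le\eta K_2\le2$ and $(1-\eta/2)^{K_2}\ge2^{-\eta K_2}\ge1/4$. Thus the final value of $y$ is a real number
$$A_j\ge\frac{c_0}{12}\prod_i\psi(|\xi_{v_i}|/4),$$
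where $v_i$ is the variable of the $i$-th slot. Undoing the symmetries, the noiseless run ends at $y_j=\sqrt\kappa A_j\chi_j(g)$. For $j=*$, read $g_{v_*}e^{i\nu W}$ in place of $\chi_j(g)$.

Phase 3 multiplies $y_j$ by $\rho_3=(1-\eta\lambda)^{K_3}\ge1/2$, and adds noise of mean square at most $4\eta K_3\le8\kappa^{2/3}$. At its end,
$$\frac{y_j}{\rho_3\sqrt\kappa}=A_j\chi_j(g)+E_j,\qquad\mathbb E|E_j|^2\le C\kappa^{-1/3}.$$
For $s\le1$, we have $A_j\ge cs^3$ except with probability $18s^2$. Using $|\operatorname{sgn}(z+e)-\operatorname{sgn}z|\le2|e|/|z|$, we obtain
$$\mathbb E|o_j-\chi_j(g)|^2\le C(s^2+\kappa^{-1/3}s^{-6}).$$
Take $s=\kappa^{-1/24}$. ∎

### B.3 Proofs for Section 3.3: From a schedule to a single loss

**Proof of Lemma 4.** Each scheduled step applies a deterministic matrix of norm at most $1-\eta\lambda$, adds a term of norm at most $\eta(S_g+C\sqrt{d\kappa})$, and adds noise. So $u_k$ is the sum of a centered Gaussian with covariance at most $2\kappa I$ and a vector of norm at most $\kappa(S_g+C\sqrt{d\kappa})$.

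For a suitable $\varrho=C\kappa(S_g+\sqrt{d\kappa})\le\mathrm{poly}(m)$, it follows that
$$\mathbb E\|u_k\|\le\varrho,\qquad\Pr(\|u_k\|>\varrho)\le e^{-d}.\tag{7}$$
Let $U$ be the ball of radius $\varrho$, and put $\tilde F_k=F_k-\frac14\|u\|^2$. Choose $M$ with $\varrho\le M\le\mathrm{poly}(m)$ that bounds $|\tilde F_k|$ and $\|\nabla\tilde F_k\|$ on $U$.

Let $\omega:\mathbb R\to[0,1]$ be a $C^2$ function that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\omega''|\le6$. A piecewise quintic suffices. Since $1-\omega\ge0$, Taylor's formula gives
$$\omega'^2\le12(1-\omega).\tag{8}$$
Put
$$B=10M\sqrt\kappa,\qquad\tau_*=\frac{2B}{\eta\lambda(1-2\eta\lambda)^K},\qquad\bar\tau_k=\tau_*\big(1-(1-2\eta\lambda)^k\big).$$
On $\mathcal C=[-2\tau_*,2\tau_*]\times U$, define
$$\ell_H(\tau,u;\mathbf x)=\lambda(\tau-\tau_*)^2+\frac14\|u\|^2+\sum_{k<K}\omega\Big(\frac{\tau-\bar\tau_k}B\Big)\tilde F_k(u;\mathbf x).$$
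The points $\bar\tau_0,\dots,\bar\tau_K$ are at least $4B$ apart, so at most one summand is active at any point. Write $\omega$ for its weight.

*Curvature.* The $uu$ block of the Hessian is $\omega\nabla^2F_k+\frac{1-\omega}2I$. Its spectrum lies in $[\lambda+\frac{1-\omega}4,\,1-\frac{1-\omega}4]$. The $\tau\tau$ entry is within $6M/B^2\le\lambda/2$ of $2\lambda$, so it lies in $[\lambda+\frac\lambda2,\,1-\frac\lambda2]$. By (8), the squared norm of the mixed block is at most
$$\frac{12(1-\omega)M^2}{B^2}\le\frac\lambda2\cdot\frac{1-\omega}4.$$
The right side is the product of the two margins. Hence $\lambda I\preceq\nabla^2\ell_H\preceq I$.

*Sensitivity.* The difference $\ell_H(\cdot\,;1)-\ell_H(\cdot\,;0)$ is either $0$ or $-S_g\omega w$. By (8), its squared gradient norm is at most
$$S_g^2\Big(\omega^2+\frac{12(1-\omega)\varrho^2}{B^2}\Big)\le S_g^2.$$
The value $S_g^2$ is attained where a Phase 1 weight equals $1$.

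*Dynamics.* When $|\tau-\bar\tau_k|\le B$, the gradient of $\ell_H$ is $(2\lambda(\tau-\tau_*),\nabla F_k)$. Use the same initial Gaussian and noise for Algorithm 1 and for the following pair: the scheduled process, and noisy GD on $\lambda(\tau-\tau_*)^2$.

The latter has mean $\bar\tau_k$ and variance at most $2\kappa$. The two runs agree as long as $|\tau-\bar\tau_k|\le B$ and $u_k\in U$ at each step $k$. By (7) and a Gaussian tail bound, this fails with probability at most $3(K+1)e^{-d}$. ∎

## C Proofs for Section 4: Privacy analysis

By Lemma 4, statements about probabilities can be proved for the scheduled process, at negligible cost.

**Proof of Theorem 1.** The process depends on the dataset only through its number of ones. So it suffices to compare $D_b$ with $D_{b+1}$. Let $u=(w,z,y)$ be the state at the end of Phase 2 on $D_b$. We transform $u$ in two ways.

*Changing a record.* At the end of Phase 1, passing to $D_{b+1}$ shifts $w$ by $\sqrt\kappa\mu'$. At that time $y_*$ is rotation-invariant and independent of everything else. We may therefore also multiply it, and all its later noise, by $e^{i\nu\mu'}$.

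By the choice of $\nu_k$, these two changes cancel in the coupling term of (3) at every step of Phase 2. Consequently, the vector $u'$ obtained from $u$ by
$$w\mapsto w+(1-\eta/2)^{K_2}\sqrt\kappa\mu',\qquad y_*\mapsto e^{i\nu\mu'}y_*$$
has the law of the state on $D_{b+1}$.

*Applying a symmetry.* Let $g$ be the assignment of Lemma 2(b). The orthogonal map
$$z_v\mapsto g_vz_v,\qquad y_j\mapsto\chi_j(g)y_j\ \ (j\in J),\qquad y_*\mapsto g_{v_*}y_*$$
preserves every potential, the initial law, and the law of the noise. So the image $u''$ of $u$ has the law of the state on $D_b$.

By Lemma 2(b) and (2), the registers of these two vectors satisfy $\|y'-y''\|\le(8\pi rm/q)\|u\|$.

Given its starting point $(w,z,y)$, Phase 3 outputs a Gaussian with mean $(\rho_0w,\rho_0z,\rho_3y)$, where $\rho_0=(1-\eta)^{K_3}$ and $\rho_3\le1$. Its covariance is fixed and at least $I/2$. The total variation distance between two such Gaussians is at most the distance between their means. By (7), the two final laws are therefore within
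$$\mathbb E\big[\rho_0(\|u'\|+\|u''\|)+\|y'-y''\|\big]\le\varrho\Big(2\rho_0+\frac{8\pi rm}q\Big).$$
Here $\rho_0$ is negligible by admissibility, and so is $1/q$. This proves the total variation bound.

For the Rényi bound, let $X$ be the likelihood ratio of the actual outputs $\mathcal A(D)$ and $\mathcal A(D')$, and take expectations under the latter. Pointwise,
$$X^\alpha-1\le\alpha X^{\alpha-1}(X-1)_+\le\alpha X^{\alpha-1/2}(X-1)_+^{1/2}.$$
Cauchy–Schwarz, followed by (1) at order $2\alpha-1$, gives
$$\mathbb EX^\alpha-1\le\alpha\sqrt{\mathbb EX^{2\alpha-1}\cdot\mathrm{TV}}\le\alpha e^{2\alpha^2\mu^2}\sqrt{\mathrm{TV}}.$$
This is negligible. ∎

**Proof of Theorem 2.** Let $\epsilon^2=2C\kappa_0^{-1/12}$, with $C$ from Lemma 3. Each error $|o_j-\chi_j(g)|^2$ lies in $[0,4]$ and has mean at most $\epsilon^2/2$.

Errors of checks with no common variable are independent, and each check shares a variable with at most 33 checks. So each bundle average has variance $O(1/|\mathcal G|)$. By Chebyshev's inequality and $|\mathcal G|\ge m|\mathcal B|$, the hypothesis of Lemma 2(c) holds with probability $1-O(1/(m\epsilon^4))$.

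Lemma 2(c) controls the error on average over $\gamma$, whereas we need it at $v_*$. The joint law of $(g,(o_j)_{j\in J})$ is invariant under left translations. Indeed, the slots of each block are exchangeable, and the summand indexed by $*$ does not affect the other summands.

Translate the observations by a uniform $\gamma\in\mathcal G$, run the decoder, and let $\hat g$ be its output at position $\gamma$. The translated system is independent of $\gamma$, and its variable at $(P_*,\gamma)$ is $g_{v_*}$. So, for large $m$,
$$\mathbb E|\hat g-g_{v_*}|^2\le C\kappa_0^{-1/12}.$$

Set $\hat W=\nu^{-1}\arg(o_*\overline{\hat g})$, with the argument in $(-\pi,\pi]$. Put $E=|o_*\overline{\hat g}-e^{i\nu W}|$. By Lemma 3, $\mathbb EE^2\le C\kappa_0^{-1/12}$. When $|\nu W|\le1$ and $E\le1$, we have $|\hat W-W|\le\pi E/(2\nu)$.

Now let $\kappa_0\to\infty$, with $m$ large enough for each $\kappa_0$. Since $\nu=\frac14\kappa_0^{-1/48}$, the difference $\hat W-W$ tends to zero in probability on $D_0$ and on $D_1$. In (4), we have $\rho\le e^{1-\kappa_0}$ and $\eta\lambda\le1/\kappa_0$, so $\mu'\to\mu$ and $\varsigma^2\to1$. These rates depend only on $\kappa_0$ and $\mu$.

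Thus the distribution function of $\hat W$ on $D_b$ tends uniformly to that of $\mathcal N(b\mu,1)$. By Lemma 4, the same holds when $\hat W$ is computed from the actual output $\theta_K$.

Finally, $R_\alpha$ is lower semicontinuous at the pair $(\mathcal N(\mu,1),\mathcal N(0,1))$, where it equals $\alpha\mu^2/2$. For $\kappa_0$ large in terms of $\alpha,\mu,\zeta$, the two laws of $\hat W$ therefore have divergence at least $(1-\zeta)\alpha\mu^2/2$. The data-processing inequality transfers this bound to $\theta_K$. ∎

## D Proofs for Section 5: Hardness analysis

**Proof of Theorem 3.** The claims about the true privacy loss and the trapdoor are Theorems 1 and 2. The instance is efficiently computable from $H$ alone.

For part 1, run the accountant and test whether $\hat\varepsilon\ge(1-\zeta)\alpha\mu^2/2$. By soundness and Theorem 2, this test accepts with probability at least $p$ under $\mathcal H_{\rm open}$. By Lemma 1, its acceptance probability under $\mathcal H_{\rm sealed}$ differs negligibly.

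For part 2, note that the output of Algorithm 1 can be sampled efficiently to any polynomial number of bits, up to negligible total variation error. One simulates the pair of processes in Lemma 4 at a higher polynomial precision. Numerical errors only add, because the steps are $1$-Lipschitz. The final Gaussian noise makes it negligibly likely that they affect the retained bits.

Given $H$, simulate the attacker twice on each dataset, independently. Call its answers $X_0,X_0'$ on $D_0$ and $X_1,X_1'$ on $D_1$. The statistic $(X_1-X_0)(X_1'-X_0')$ is bounded and efficiently samplable. Up to negligible error, its mean given $H$ is the square of the attacker's advantage.

Under $\mathcal H_{\rm sealed}$ this mean is negligible, by Theorem 1 and subadditivity of total variation over the polynomially many models. By Lemma 1, it is also negligible on average under $\mathcal H_{\rm open}$. Jensen's inequality then bounds the expected advantage. ∎
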